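\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lsym}{\lambda_m^{\mathrm{sym}}}
\newcommand{\Hsym}{H^1_{\mathrm{sym}}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An Elementary Existence Proof for Optimally Insulated Convex Bodies
of Revolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of the heat decay rate of an insulated body among
convex, rotationally symmetric domains of given volume in a bounded container.
Keller, Bartels and Wachsmuth obtained an optimal domain from compactness
results for special functions of bounded variation. A short proof of their
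result is given in which the functions of a minimizing sequence are moved to
the limit domain by a dilation. The resulting errors are bounded explicitly by
integration along line segments. Neither functions of bounded variation nor
uniform extension, trace or embedding theorems are needed.
\end{abstract}

\begin{keyword}
shape optimization \sep optimal insulation \sep convex domains \sep existence

\MSC[2020] 49Q10 \sep 49R05 \sep 52A15
\end{keyword}

\end{frontmatter}

\section{Introduction}

In shape optimization among convex subsets of a bounded container, a candidate
for the optimal domain is supplied by Blaschke's selection theorem. What remains
is to compare the cost of this domain with the cost along a minimizing sequence.
For Dirichlet eigenvalues this is immediate from monotonicity and scaling, since
nearby convex domains contain slightly shrunken copies of each other, cf.\
\cite{henrot}. For functionals with boundary terms such monotonicity is in
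general not available.

Our subject is the functional
\[
J_m(u,\Omega)=\Vert\nabla u\Vert_{L^2(\Omega)}^2
+\frac1m\Vert u\Vert_{L^1(\partial\Omega)}^2 .
\]
Its minimum under the constraint $\Vert u\Vert_{L^2(\Omega)}=1$ is the heat
decay rate of a body $\Omega$ around which a mass $m>0$ of insulating material
has been distributed optimally, see \cite{BBN17}. The question whether an
optimal convex body exists is raised in \cite{BB19}. Keller, Bartels and
Wachsmuth \cite[Proposition~1]{KBW} proved existence among convex, rotationally
symmetric domains of fixed volume in a bounded container. They extend the
eigenfunctions $u_n$ by zero, apply a compactness theorem in $SBV$, and identify
the limit and its jump set. To prevent a loss of $L^2$-norm they combine a
uniform trace inequality with compactness of $u_n^2$ in $BV$. The same strategy
is followed in \cite{BBK} for a layer whose thickness is bounded from below.

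A second approach is described for the related energy problem in
\cite[Section~1.2]{DLW}. It uses uniformly bounded extension operators and the
lower semicontinuity of integrals over varying boundaries. Closest to our
argument is the proof of stability of Robin eigenvalues in
\cite[Theorem~9]{LP}, where eigenfunctions are restricted to a smaller convex
domain and used there as test functions. In that proof the errors are controlled
by a common Lipschitz atlas, uniform embeddings and extensions, and a
convergence result for boundary integrals.

We show that for $J_m$ two applications of the fundamental theorem of calculus
can replace these tools. One, along parallel lines, shows that passing to a
slightly smaller convex domain hardly increases the boundary term. The other,
along rays, shows that it hardly decreases the $L^2$-norm. With them the
dilation argument of the Dirichlet case goes through, and no convergence of
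functions on varying domains has to be considered. Both estimates are of
classical type, see Remark~\ref{rem:credit}. Our contribution is the observation
that they suffice.

Section~\ref{sec:dil} contains the selection of the limit domain and the two
estimates. The existence result is stated and proven in Section~\ref{sec:ex}.
In Section~\ref{sec:other} we comment on other dimensions and symmetries.

\section{Rotationally Symmetric Domains and Dilations}
\label{sec:dil}

By a \emph{convex domain} we mean a non-empty, bounded, open and convex subset
of $\R^3$. A set or a function is \emph{rotationally symmetric} if it is
invariant under all rotations about the $x_3$-axis. We fix a volume $M>0$ and a
bounded set $\widehat Q\subset\R^3$, which need not be convex. A rotationally
symmetric convex domain $\Omega\subset\widehat Q$ with $|\Omega|=M$ is called
\emph{admissible}.

Besides the area formula \cite[Section~3.3]{EG} we use the following textbook
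facts.
\begin{itemize}
\item[(A)] A sequence of non-empty compact convex subsets of a fixed ball has a
subsequence converging in the Hausdorff metric to a compact convex set. Along it
the volumes converge to that of the limit, and so do the support functions
$h_K(e)=\sup_{x\in K}x\cdot e$, uniformly on the unit sphere $S^2$, see
\cite[Section~1.8]{schneider}.
\item[(B)] A convex domain $K$ has a Lipschitz boundary. Hence restrictions of
functions in $C^1(\R^3)$ are dense in $H^1(K)$, the trace map
$H^1(K)\to L^1(\partial K)$ is continuous, and the embedding $H^1(K)\to L^2(K)$
is compact, see \cite[Chapter~1]{grisvard}.
\end{itemize}
How the constants in (B) depend on $K$ plays no role.

We begin by expressing (A) in terms of dilations. Moving the origin along the
$x_3$-axis affects neither rotational symmetry nor the values of $J_m$.

\begin{lemma}\label{lem:select}
Let $(\Omega_n)$ be a sequence of admissible domains. After passing to a
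subsequence and moving the origin along the $x_3$-axis, there are an admissible
domain $\Omega$ with $0\in\Omega$ and numbers $t_n\in(0,1)$ with $t_n\to1$ such
that
\begin{equation}\label{eq:sandwich}
t_n^2\Omega_n\subset t_n\Omega\subset\Omega_n .
\end{equation}
\end{lemma}

\begin{proof}
By (A), a subsequence of $(\overline{\Omega_n})$ converges to a compact convex
set of volume $M$, which inherits the rotational symmetry. Its interior $\Omega$
is a rotationally symmetric convex domain of volume $M$. The barycenter of
$\Omega$ lies in $\Omega$ and on the axis, and we take it as the origin. Then
$h_\Omega$ has a positive lower bound on $S^2$, so that
$h_{\Omega_n}/h_\Omega\to1$ uniformly. Discarding finitely many $n$, we find
$t_n\in(0,1)$ with $t_n\to1$ and
$t_n^2h_{\Omega_n}\le t_nh_\Omega\le h_{\Omega_n}$. Since the sets are open and
convex, this is \eqref{eq:sandwich}. Finally, if $x\in\Omega$, then
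$x/t_n\in\Omega$ for large $n$, and therefore $x\in\Omega_n\subset\widehat Q$.
Thus $\Omega$ is admissible. \qed
\end{proof}

The first estimate compares the boundary terms of nested domains.

\begin{lemma}\label{lem:bdry}
Let $K\subset L$ be convex domains and $u\in H^1(L)$. Then
\[
\int_{\partial K}|u|\dd s\le\int_{\partial L}|u|\dd s
+\int_{L\setminus K}|\nabla u|\dd x .
\]
\end{lemma}

\begin{proof}
By (B) we may assume $u\in C^1(\R^3)$. Fix $e\in S^2$ and consider the lines
$g_y=y+\R e$ for $y\in e^\perp$. If $g_y$ meets $K$, then it intersects $K$ and
$L$ in nested open segments $(a,b)\subset(a',b')$, and it meets $\partial K$ and
$\partial L$ exactly in the respective endpoints. The fundamental theorem of
calculus on $[a',a]$ and $[b,b']$ gives
\[
\sum_{x\in g_y\cap\partial K}|u(x)|\le\sum_{x\in g_y\cap\partial L}|u(x)|
+\int_{g_y\cap(L\setminus K)}|\nabla u\cdot e|\dd\mathcal H^1 .
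\]
This inequality is trivial if $g_y$ misses $\overline K$. The remaining $y$ lie
on the boundary of the projection of $K$ onto $e^\perp$, which is a null set in
$e^\perp$ because the projection is convex. We integrate over $y$. On a
Lipschitz surface with unit normal $\nu$ the projection onto $e^\perp$ has the
Jacobian $|\nu\cdot e|$, so the area formula and Fubini's theorem yield
\[
\int_{\partial K}|u|\,|\nu\cdot e|\dd s\le
\int_{\partial L}|u|\,|\nu\cdot e|\dd s
+\int_{L\setminus K}|\nabla u\cdot e|\dd x .
\]
Integration over $e\in S^2$ proves the claim, since
$\int_{S^2}|p\cdot e|\dd e=2\pi|p|$ for every $p\in\R^3$. \qed
\end{proof}

The second estimate bounds the loss of $L^2$-norm when a domain is shrunk.

\begin{lemma}\label{lem:mass}
Let $L\subset B_R(0)$ be a convex domain with $0\in L$, let $u\in H^1(L)$ and
$t\in(0,1)$. Then
\[
\Vert u\Vert_{L^2(tL)}\ge t^{3/2}\Vert u\Vert_{L^2(L)}
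-R(1-t)\Vert\nabla u\Vert_{L^2(L)} .
\]
\end{lemma}

\begin{proof}
Again we may assume $u\in C^1(\R^3)$. For $x\in L$ we have
\[
|u(x)|\le|u(tx)|+R\int_t^1|(\nabla u)(\sigma x)|\dd\sigma .
\]
Taking norms in $L^2(L)$, we obtain from Minkowski's inequality and a change of
variables that
\[
\Vert u\Vert_{L^2(L)}\le t^{-3/2}\Vert u\Vert_{L^2(tL)}
+R\int_t^1\sigma^{-3/2}\Vert\nabla u\Vert_{L^2(\sigma L)}\dd\sigma .
\]
The claim follows from $\sigma^{-3/2}\le t^{-3/2}$ and $\sigma L\subset L$. \qed
\end{proof}

\begin{remark}\label{rem:credit}
For $u=1$ the proof of Lemma~\ref{lem:bdry} is the well-known derivation of the
monotonicity of surface area from Cauchy's projection formula. The lemma itself
is a functional form of the classical fact that intersection with a convex set
does not increase the perimeter. The radial integration in Lemma~\ref{lem:mass}
is familiar from proofs of Poincar\'e's inequality on star-shaped domains.
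\end{remark}

\section{Existence of Optimal Domains}
\label{sec:ex}

For an admissible domain $\Omega$, let $\Hsym(\Omega)$ be the closed subspace of
rotationally symmetric functions in $H^1(\Omega)$. For $m>0$ we set
\begin{equation}\label{eq:ev}
\lsym(\Omega)=\inf\big\{J_m(u,\Omega):\ u\in\Hsym(\Omega),\
\Vert u\Vert_{L^2(\Omega)}=1\big\}.
\end{equation}
As in \cite{KBW}, a normalized eigenfunction is a minimizer in \eqref{eq:ev},
and the shape optimization problem reads
\begin{equation}\label{problem}\tag{$\mathbf{\widehat P_m}$}
\begin{aligned}
\text{Minimize }\ &\lsym(\Omega)=J_m(u,\Omega)\\
\text{w.r.t. }\ &\Omega\text{ admissible}\\
\text{s.t. }\ &u\in\Hsym(\Omega)\text{ is a normalized eigenfunction.}
\end{aligned}
\end{equation}
We assume that there is at least one admissible domain. This is clearly
necessary and is implicit in \cite{KBW}.

\begin{proposition}[cf.\ {\cite[Proposition~1]{KBW}}]\label{prop:ex}
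Problem \eqref{problem} has an optimal pair $(\Omega,u)$.
\end{proposition}

\begin{proof}
Let $\lambda^*\in[0,\infty)$ be the infimum of $\lsym$ over all admissible
domains. We choose admissible domains $\Omega_n$ and functions
$u_n\in\Hsym(\Omega_n)$ with $\Vert u_n\Vert_{L^2(\Omega_n)}=1$ and
$J_m(u_n,\Omega_n)\to\lambda^*$. In particular, the norms
$\Vert\nabla u_n\Vert_{L^2(\Omega_n)}$ and
$\Vert u_n\Vert_{L^1(\partial\Omega_n)}$ are bounded by a constant $C$.

Let $\Omega$ and $t_n$ be given by Lemma~\ref{lem:select}, and fix $R$ with
$\widehat Q\subset B_R(0)$. Since $t_n\Omega\subset\Omega_n$ and the origin lies
on the axis,
\[
v_n(x)=u_n(t_nx),\qquad x\in\Omega,
\]
defines a function in $\Hsym(\Omega)$. A change of variables gives
\begin{equation}\label{eq:grad}
\Vert\nabla v_n\Vert_{L^2(\Omega)}
=t_n^{-1/2}\Vert\nabla u_n\Vert_{L^2(t_n\Omega)}
\le t_n^{-1/2}\Vert\nabla u_n\Vert_{L^2(\Omega_n)} .
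\end{equation}
As $|\Omega_n\setminus t_n\Omega|=(1-t_n^3)M$, Lemma~\ref{lem:bdry} and the
Cauchy--Schwarz inequality show that
\begin{equation}\label{eq:bdry}
\begin{aligned}
\Vert v_n\Vert_{L^1(\partial\Omega)}
&=t_n^{-2}\Vert u_n\Vert_{L^1(\partial(t_n\Omega))}\\
&\le t_n^{-2}\Big(\Vert u_n\Vert_{L^1(\partial\Omega_n)}
+C\sqrt{(1-t_n^3)M}\Big).
\end{aligned}
\end{equation}
From \eqref{eq:sandwich} and Lemma~\ref{lem:mass} with $L=\Omega_n$ and
$t=t_n^2$ we obtain
\begin{equation}\label{eq:mass}
\begin{aligned}
\Vert v_n\Vert_{L^2(\Omega)}
&=t_n^{-3/2}\Vert u_n\Vert_{L^2(t_n\Omega)}\\
&\ge\Vert u_n\Vert_{L^2(t_n^2\Omega_n)}\ge t_n^3-CR(1-t_n^2).
\end{aligned}
\end{equation}
Since $t_n\to1$, the estimates \eqref{eq:grad} and \eqref{eq:bdry} imply
$\limsup_nJ_m(v_n,\Omega)\le\lambda^*$, and \eqref{eq:mass} implies
$\liminf_n\Vert v_n\Vert_{L^2(\Omega)}\ge1$. The functional $J_m(\cdot,\Omega)$
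is homogeneous of degree two, so
\[
\lambda^*\le\lsym(\Omega)\le\limsup_{n\to\infty}
\frac{J_m(v_n,\Omega)}{\Vert v_n\Vert_{L^2(\Omega)}^2}\le\lambda^* .
\]

It remains to find an eigenfunction on the fixed domain $\Omega$. A minimizing
sequence for \eqref{eq:ev} is bounded in $\Hsym(\Omega)$. By (B), a subsequence
converges weakly in this space and strongly in $L^2(\Omega)$ to some $u$ with
$\Vert u\Vert_{L^2(\Omega)}=1$. The functional $J_m(\cdot,\Omega)$ is convex and
continuous on $H^1(\Omega)$, hence weakly lower semicontinuous. Therefore
$J_m(u,\Omega)=\lsym(\Omega)=\lambda^*$, and the pair $(\Omega,u)$ is
optimal. \qed
\end{proof}

\section{Application to Other Dimensions and Symmetries}
\label{sec:other}

The same proof applies in $\R^d$, $d\ge2$, to domains and functions that are
invariant under an arbitrary group $G$ of orthogonal maps. Indeed, invariance is
preserved under Hausdorff limits and defines a closed subspace of $H^1$. The
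barycenter of the limit domain is fixed by $G$, so dilations about it commute
with $G$. Lemmas~\ref{lem:bdry} and~\ref{lem:mass} involve no symmetry. The
dimension enters only through the exponents of the scaling factors and the
constant $2\pi$, which cancels. In particular, the trivial group gives the
existence of an optimal convex domain without any symmetry constraint, which is
the form of the result stated for $d=2,3$ in \cite[Proposition~2.2]{BBK}.

\end{document}
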